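\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}

\title{A Sign Pattern Proof of Exact Recovery for the Lifted $\ell_1$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahimi, Kang, and Lou showed that their lifted $\ell_1$ model is equivalent to
$\ell_0$ minimization for two types of lifting functions. We give one short proof
for both types. The parameter is read off from arbitrary feasible points, one for
each sign pattern, and a single step along a line then rules out a sparsest
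counterexample. The proof needs no uniform bound over the feasible set, no limiting
argument, and no extreme points. We also show that a finite slope at the origin,
which the original proof uses implicitly for convex lifting functions, is necessary.
\end{abstract}

\section{Introduction}

A basic task in compressed sensing \cite{Donoho} is to find the sparsest solution of
a consistent linear system. Given $A\in\R^{m\times n}$ and $\h b\in\R^m$, one solves
\begin{equation}\label{eq:l0}
\min_{\h x\in\R^n}\ \|\h x\|_0 \quad\text{s.t.}\quad A\h x=\h b,
\end{equation}
where $\|\h x\|_0$ counts the nonzero entries of $\h x$. This problem is NP-hard
\cite{Natarajan}, and re-weighted $\ell_1$ minimization \cite{CWB} is a popular
substitute. Rahimi, Kang, and Lou \cite{RKL} treat the weights as unknowns, which
leads to their \emph{lifted $\ell_1$} model
\begin{equation}\label{eq:lift}
\min_{\h x\in\R^n,\ \h u\in U}\
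f(\h x,\h u):=\langle\h u,|\h x|\rangle+\alpha g(\h u)
\quad\text{s.t.}\quad A\h x=\h b .
\end{equation}
Here $|\h x|$ is taken entrywise, $U$ is a set of nonnegative weights, and
$\alpha>0$. Their main result \cite[Theorems 2.8 and 2.9]{RKL} says that
\eqref{eq:lift} is equivalent to \eqref{eq:l0} for a suitable $\alpha$ when the
lifting function $g$ belongs to one of two classes, called Type B and Type C.

For one fixed $\h x$ and a normalized $g$, it is immediate that
$\min_{\h u}f(\h x,\h u)=\alpha\|\h x\|_0$ when $\alpha$ is small. The difficulty is
that a single $\alpha$ has to serve the whole feasible set, whose points can have
arbitrarily small nonzero entries. We show that it is enough for $\alpha$ to serve
one feasible point of each sign pattern, and that any such points will do. This note
contributes the following.
\begin{itemize}
\item We prove both directions of the equivalence, for both types and all small
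$\alpha$, by one minimal counterexample argument.
\item We show that the Type C equivalence holds for every linear system exactly when
$g$ has finite slopes at the origin, and that one direction needs only continuity
there.
\end{itemize}

Section~\ref{sec:model} recalls the setting, reviews earlier arguments, and gives the
proof. Section~\ref{sec:slope}, which the proof does not use, treats infinite slopes.
We conclude in Section~\ref{sec:conc}.

\section{The Lifted $\ell_1$ Model}\label{sec:model}

\subsection{Definitions and Notations}

Vectors are written in bold. Let $\Omega=\{\h x\mid A\h x=\h b\}$, which we assume is
nonempty, and let $s=\min_{\h x\in\Omega}\|\h x\|_0$. The \emph{sign pattern} of
$\h x$ is the vector $(\operatorname{sign}x_i)_i\in\{-1,0,1\}^n$. It determines
$\|\h x\|_0$. The following classes are those of \cite[Definition 2.7]{RKL}.

\begin{definition}\label{def:types}
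Let $U=I^n$ and $g(\h u)=\sum_i g_i(u_i)$ with $g_i:I\to\R$. Suppose that all $g_i$
have the same value $c_0$ at $0$ and attain the same minimum $c_1<c_0$, say at
$d_i\in I$. Then $g$ is of
\begin{itemize}
\item \textbf{Type B} if $I=[0,1]$ and each $g_i$ is strictly decreasing with a
bounded derivative (so $d_i=1$);
\item \textbf{Type C} if $I=[0,\infty)$ and each $g_i$ is convex.
\end{itemize}
\end{definition}

Replacing $g_i$ by $(g_i-c_1)/(c_0-c_1)$ and $\alpha$ by $(c_0-c_1)\alpha$ changes
$f$ by an additive constant. We therefore assume throughout that
\[
g_i(0)=1,\qquad g_i(d_i)=0,\qquad g_i\ge 0 .
\]
Let $\h w(\h x)\in U$ have $i$-th entry $d_i$ if $x_i=0$, and $0$ otherwise. Then
\begin{equation}\label{eq:w}
f(\h x,\h w(\h x))=\alpha\|\h x\|_0 .
\end{equation}

\subsection{Connections to Earlier Proofs}

Equivalences of this kind have mainly been proved in two ways.

(i) \emph{A uniform gap.} Let $\epsilon_0$ be the infimum over $\Omega$ of the $s$-th
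largest entry of $|\h x|$. One proves that $\epsilon_0>0$, bounds $f$ from below by
separating large entries from small ones, and then determines the cases of equality.
Bi, Liu, and Pan \cite[Theorem 3.1]{BLP} argue this way for $g_i(t)=1-t$. Liu, Bi, and
Pan \cite[Theorem 3.1]{LBP} treat a convex function on $[0,1]$, with a general exact
penalty result as the last stage. The proof in \cite{RKL}, motivated by a model with
binary weights \cite{Zhu}, also rests on the gap. Since $\Omega$ is usually unbounded,
the positivity of $\epsilon_0$ needs an argument. In \cite{RKL} the infimum is taken
to be attained, and in \cite[Lemma 3.2]{BLP} the proof is omitted. A complete proof,
by subsequences and the closedness of the range of a submatrix, is in
\cite[Lemma 3.2]{LBP}.

(ii) \emph{Vertices.} A concave penalty attains its minimum at a vertex of an
auxiliary polyhedron, so the parameter can be fixed on a finite set
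\cite{BMR,RSS,LeThi}. This shows that \emph{some} minimizer is sparsest. For strictly
concave penalties it shows that every minimizer is \cite{PYL,LZCP}. The penalties
$\min_{\h u}f(\cdot,\h u)$ in Theorem~\ref{thm:main} are eventually constant in each
$|x_i|$, so they are not strictly concave.

From (ii) we borrow the idea of fixing the parameter on a finite set. The
one-variable estimate behind \eqref{eq:Z} below is the one used in (i), and
Lemma~\ref{lem:step} uses the familiar minimum ratio step of the simplex method
\cite{Schrijver}. What we believe to be new is the comparison of $\h x$ with an
arbitrary fixed point of the same sign pattern. Unlike passing to a vertex, this
comparison preserves $\|\h x\|_0$, so it reaches every minimizer with no separate
analysis of equality.

\subsection{A Descent Property}

The following lemma uses nothing about $g$ or $\alpha$.

\begin{lemma}\label{lem:step}
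Let $\h u\in U$, and let $\h x,\h z\in\Omega$ have the same sign pattern. If
$f(\h x,\h u)<f(\h z,\h u)$, then some $\h y\in\Omega$ satisfies
$\|\h y\|_0<\|\h x\|_0$ and $f(\h y,\h u)<f(\h x,\h u)$.
\end{lemma}

\begin{proof}
We follow the ray from $\h z$ through $\h x$ until an entry vanishes. As
$\h u\ge\h 0$, the hypothesis gives $|x_i|<|z_i|$ for some $i$, so we may set
\[
\theta=\min_{i:\,z_i\ne0}\frac{x_i}{z_i}\in(0,1),
\qquad
\h y=\frac{\h x-\theta\h z}{1-\theta}\in\Omega .
\]
Each $y_i$ is zero or has the sign of $x_i$, and $y_i=0$ at an index attaining
$\theta$. Hence $\|\h y\|_0<\|\h x\|_0$ and $|\h x|=\theta|\h z|+(1-\theta)|\h y|$.
It follows that $f(\h x,\h u)=\theta f(\h z,\h u)+(1-\theta)f(\h y,\h u)$. Since
$f(\h z,\h u)$ lies above this average, $f(\h y,\h u)$ lies below it.
\end{proof}

\subsection{Exact Recovery Analysis}

For Type C, the proof in \cite{RKL} chooses $\alpha$ with
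$g_i'(0)>-\epsilon_0/\alpha$, so it takes the right derivatives $g_i'(0)$ to be
finite. We state this hypothesis explicitly, because the theorem is false without it
(Proposition~\ref{prop:slope}).

\begin{theorem}[{\cite[Theorems 2.8 and 2.9]{RKL}}]\label{thm:main}
Let $g$ be of Type B, or of Type C with every $g_i'(0)$ finite. For all sufficiently
small $\alpha>0$, the models \eqref{eq:lift} and \eqref{eq:l0} are equivalent:
\begin{enumerate}
\item[(i)] if $(\h x^*,\h u^*)$ minimizes \eqref{eq:lift}, then $\h x^*$ minimizes
\eqref{eq:l0};
\item[(ii)] if $\h x^*$ minimizes \eqref{eq:l0}, then $(\h x^*,\h w(\h x^*))$
minimizes \eqref{eq:lift}.
\end{enumerate}
\end{theorem}

\begin{proof}
There is $L>0$ with $g_i(t)\ge1-Lt$ for all $i$ and $t\in I$, by the mean value
theorem for Type B and by convexity for Type C. Form a finite set $Z\subseteq\Omega$
by picking one point of each sign pattern that occurs in $\Omega$. Let $\alpha$ be so
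small that $\alpha L\le|z_i|$ for every nonzero entry of every $\h z\in Z$. Such an
entry contributes $u_i|z_i|+\alpha g_i(u_i)\ge\alpha$ to $f$, and the other terms are
nonnegative, so
\begin{equation}\label{eq:Z}
f(\h z,\h u)\ge\alpha\|\h z\|_0\qquad\text{for all }\h z\in Z,\ \h u\in U .
\end{equation}
We claim that, for all $\h x\in\Omega$ and $\h u\in U$,
\begin{equation}\label{eq:claim}
f(\h x,\h u)\le\alpha s\quad\Longrightarrow\quad f(\h x,\h u)\ge\alpha\|\h x\|_0 .
\end{equation}
Otherwise, take a counterexample $(\h x,\h u)$ with $\|\h x\|_0$ least, and let
$\h z\in Z$ have the sign pattern of $\h x$. Then
$f(\h x,\h u)<\alpha\|\h x\|_0=\alpha\|\h z\|_0\le f(\h z,\h u)$. By
Lemma~\ref{lem:step} there is a sparser $\h y\in\Omega$ with
\[
f(\h y,\h u)<f(\h x,\h u)\le\alpha s\le\alpha\|\h y\|_0 .
\]
So $(\h y,\h u)$ is a sparser counterexample, a contradiction.

Since $\|\h x\|_0\ge s$ on $\Omega$, \eqref{eq:claim} says that
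$f(\h x,\h u)\le\alpha s$ forces both $f(\h x,\h u)=\alpha s$ and $\|\h x\|_0=s$. By
\eqref{eq:w}, the value $\alpha s$ is attained at $(\h x^*,\h w(\h x^*))$ for every
minimizer $\h x^*$ of \eqref{eq:l0}. This proves (i) and (ii).
\end{proof}

\begin{remark}
Beyond the normalization, the proof uses only $g_i(t)\ge1-Lt$ on a set
$I\subseteq[0,\infty)$. The choice $I=\{0,1\}$ and $g_i(t)=1-t$ therefore gives the
equivalence for the binary model of \cite{Zhu} as well.
\end{remark}

\begin{remark}\label{rem:noise}
It is noted in \cite[Remark 2.10]{RKL} that the equivalence persists under the
constraint $\|A\h x-\h b\|\le\epsilon$. The Supplement obtains this from the same
argument, with slack variables and one use of compactness.
\end{remark}

\section{Lifting Functions with Infinite Slope}\label{sec:slope}

Definition~\ref{def:types} allows a Type C function to have $g_j'(0)=-\infty$. In
that case the two directions of Theorem~\ref{thm:main} behave differently.

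\begin{proposition}\label{prop:slope}
Let $g$ be of Type C.
\begin{enumerate}
\item[(a)] If $g_j'(0)=-\infty$ for some $j$, then there is a linear system for which
statement (ii) of Theorem~\ref{thm:main} fails for every $\alpha>0$.
\item[(b)] If every $g_i$ is continuous at $0$, then statement (i) holds for every
consistent linear system and all sufficiently small $\alpha>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $A$ be the identity and $\h b$ the $j$-th unit vector, so that
$\Omega=\{\h b\}$. For small $t>0$ we have $t+\alpha g_j(t)<\alpha$. Raising the
$j$-th entry of $\h w(\h b)$ from $0$ to $t$ therefore lowers $f$.

(b) Choose $\tau>0$ with $g_i>s/(s+1)$ on $[0,\tau]$ for all $i$. With $Z$ as before,
let $\alpha\le\tau|z_i|$ for every nonzero entry of every $\h z\in Z$. Such an entry
satisfies
\[
u_i|z_i|+\alpha g_i(u_i)>\frac{\alpha s}{s+1},
\]
by the second term if $u_i\le\tau$ and by the first term otherwise. Let
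$(\h x^*,\h u^*)$ minimize \eqref{eq:lift}, and let $\h z\in Z$ have the sign pattern
of $\h x^*$. By minimality, Lemma~\ref{lem:step} and \eqref{eq:w} give
$f(\h z,\h u^*)\le f(\h x^*,\h u^*)\le\alpha s$. Hence
$\|\h x^*\|_0=\|\h z\|_0<s+1$.
\end{proof}

\begin{remark}
In general, other weights do not repair the failure in (a). Take
$g_i(t)=(1-\sqrt t)^2$, which is of Type C and, up to a constant, is the transformed
$\ell_1$ lifting in \cite[Table 1]{RKL} with $a=1$. For $r\ge0$,
\[
\min_{t\ge0}\ \bigl(tr+\alpha(1-\sqrt t)^2\bigr)=\frac{\alpha r}{\alpha+r},
\]
which is strictly increasing in $r$. Both $(2,0)$ and $(0,1)$ are sparsest solutions
of $x_1+2x_2=2$, but the first costs more. So $(2,0)$ belongs to no minimizer of
\eqref{eq:lift}, whatever $\alpha$ is. For this particular penalty, part (b) is due
to Li, Zhang, Cui, and Peng \cite[Theorem 2]{LZCP}, who use the integrality of
$\|\cdot\|_0$ in the same way.
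\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We derived the exact recovery theorem of \cite{RKL} from two facts: there are finitely
many sign patterns, and a weighted $\ell_1$ norm is linear on each closed orthant. One
descent step replaces the uniform gap, the separation of large and small entries, and
the analysis of equality. Like the original statement, ours is qualitative in $\alpha$.
The admissible range depends on the choice of $Z$, and we do not claim that it is as
large as the range $\alpha<\epsilon_0/L$ given by the gap argument.

\section*{Supplement}

\begin{proof}[Proof of Remark~\ref{rem:noise}]
Let $K=\{\h v\mid\|\h v-\h b\|\le\epsilon\}$, suppose that
$\Omega_\epsilon=\{\h x\mid A\h x\in K\}$ is nonempty, and let $s$ now be the minimum
of $\|\cdot\|_0$ on $\Omega_\epsilon$. By the last paragraph of the proof of
Theorem~\ref{thm:main}, it suffices to prove \eqref{eq:claim} on $\Omega_\epsilon$
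for all small $\alpha$.

The set $W=\{A\h x\mid\|\h x\|_0<s\}$ is a finite union of subspaces and misses the
compact set $K$. So $K$ is covered by finitely many closed cubes that miss $W$. Their
preimages under $A$ cover $\Omega_\epsilon$, and each is a polyhedron
$P=\{\h x\mid B\h x\le\h c\}$ on which $\|\h x\|_0\ge s$. It is enough to prove
\eqref{eq:claim} on each such $P$.

Write $\hat{\h x}=(\h x,\h c-B\h x)$. Let $Z$ contain one point $\h z\in P$ for each
sign pattern of $\hat{\h z}$ that occurs, and choose $\alpha$ as before, so that
\eqref{eq:Z} holds. Take a counterexample $(\h x,\h u)\in P\times U$ with
$\|\hat{\h x}\|_0$ least, and let $\h z\in Z$ be such that $\hat{\h z}$ and
$\hat{\h x}$ have the same sign pattern. Again $f(\h x,\h u)<f(\h z,\h u)$, so
$\theta=\min_{j:\,\hat z_j\ne0}\hat x_j/\hat z_j$ lies in $(0,1)$. For
$\h y=(\h x-\theta\h z)/(1-\theta)$ we have
$\hat{\h y}=(\hat{\h x}-\theta\hat{\h z})/(1-\theta)$. Each $\hat y_j$ is zero or has
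the sign of $\hat x_j$, and $\hat y_j=0$ at an index attaining $\theta$. Thus
$\h y\in P$, $\|\hat{\h y}\|_0<\|\hat{\h x}\|_0$, and
$|\h x|=\theta|\h z|+(1-\theta)|\h y|$. It follows that
$f(\h y,\h u)<f(\h x,\h u)\le\alpha s\le\alpha\|\h y\|_0$, which contradicts the
choice of $(\h x,\h u)$.
\end{proof}

\end{document}
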